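\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pa}{\mathsf{Pa}}
\newcommand{\An}{\mathsf{An}}
\newcommand{\Ch}{\mathsf{Ch}}
\newcommand{\Bi}{\mathsf{Bi}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\M}{\mathsf{M}}

\title{A Reachability Proof that Partial Structure Discovery\\ Suffices in Causal Bandits}
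\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a causal bandit with latent confounders, the causal graph determines which arms can be optimal. Elahi, Ghasemi and Kocaoglu (2024) state a necessary and sufficient condition under which overlooking some confounders changes this collection of arms. We give a short proof of the direction of their theorem that justifies partial discovery. It consists of one reachability argument, which treats all overlooked confounders together. The opposite direction cannot be proved as stated, because it fails on a graph with three nodes. Our argument also gives a corrected equivalence for all graphs, in which one node of the original condition is replaced by a directed path. We show that deciding the corrected condition is NP-complete, so no efficiently checkable correction exists unless $\mathrm{P}=\mathrm{NP}$. Finally, we derive the no-regret guarantee from Hoeffding's inequality and the standard UCB bound, using a modified discovery phase that stays within the originally stated sample budget.
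\end{abstract}

\section{Introduction}

In a causal bandit, the arms are interventions on a causal model \citep{lattimore2016}. For a known graph with latent confounders, \citet{lee2018} characterize the intervention targets worth exploring, the possibly optimal minimal intervention sets (POMISs). Later work extends their approach to Markov equivalence classes and counterfactual actions \citep{park2026} and to multiple rewards \citep{elahi2026}. For an unknown graph without confounders, it is enough to search for the parents of the reward \citep{konobeev2023}. The work closest to ours is \citet{elahi2024}, where the graph is unknown and may contain confounders. Its main theorem (Theorem 1 there) compares the true graph with one that lacks some bidirected edges, and asserts that their POMISs differ exactly when one of two graphical conditions holds. The choice of confounders to test, and hence the regret guarantee (Theorem 4 there), rests on this comparison.

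The original proof removes bidirected edges one at a time, distinguishes several configurations, and tracks interventional borders under specially chosen interventions. We know of no other proof and of no earlier correction. We keep one of its observations: a node whose parent or bidirected neighbor is already in a territory needs no further confounder to join it. However, we work with the sets that the borders enclose. These sets have a description that mentions no intervention, and comparing two graphs comes down to finding one edge that leaves a reachable set. The same description shows that the published equivalence is false in one direction. We therefore prove the other direction in full and correct the false one. Our contributions are the following:

\begin{itemize}
\item We give a short proof, for all graphs, that the confounders singled out by \citet{elahi2024} suffice to determine the POMISs. Its only input is the description of POMISs as interventional borders, which is also the starting point of the original proof.
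\item We give counterexamples to the converse for each of the two conditions, and obtain an exact condition from the same short proof. We also show that the exact condition is NP-complete.
\item We prove a regret bound whose discovery terms are at most those stated by \citet{elahi2024}. No result of that paper is used in any of our proofs.
\end{itemize}

\section{Preliminaries and Problem Setup}

We consider an acyclic structural causal model with observed variables $\bV=\{V_1,\dots,V_n\}\cup\{Y\}$. Each $V_i$ takes values in $[K]$, where $K\ge2$, and the reward $Y$ is binary. Every observed variable is a function of its parents and of exogenous variables. The exogenous variables are independent, and each enters at most two equations. The causal graph $\cG$ has an edge $X\to Z$ when $X\in\Pa(Z)$, and an edge $X\leftrightarrow Z$ when the two variables share an exogenous variable. We write $\Ch(Z)$ for the children of $Z$, $\An(Z)$ for its proper ancestors, and $\Bi(Z,\cG)$ for its bidirected neighbors other than $Y$. Put $\bH=\An(Y)\cup\{Y\}$ and $m=|\An(Y)|$. We assume $m\ge1$, since otherwise no intervention affects the reward.

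An arm is an intervention $do(\bW=\bw)$ with $\bW\subseteq\bV\setminus\{Y\}$, and playing it reveals an independent sample of $\bV$. The graph $\cG_{\overline{\bW}}$ is obtained by deleting all edges, directed or bidirected, with an arrowhead in $\bW$. The gap $\Delta_a$ of an arm $a$ is the best expected reward minus that of $a$. The regret $R_T$ is the sum of the gaps of the first $T$ arms played.

We say that $\cG$ has a \textbf{step} from $X$ to $Z$ if it contains $X\to Z$ or $X\leftrightarrow Z$. For a set of nodes $\bR$, we write $\partial\bR=\Pa(\bR)\setminus\bR$. We identify a path with its set of nodes when convenient.

\section{Possibly Optimal Arms when Confounders Are Missing}

We first recall the two notions behind the graphical description of POMISs. Closure under descendants and c-components is the same as closure under steps, so they can be phrased as follows.

\begin{definition}[Territory and border, \citealp{lee2018}]
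The minimal unobserved-confounder territory $\mathrm{MUCT}(\cG,Y)$ is the set of nodes reachable from $Y$ by steps inside $\An(Y)\cup\{Y\}$. The interventional border is $\mathrm{IB}(\cG,Y)=\partial\,\mathrm{MUCT}(\cG,Y)$.
\end{definition}

\begin{lemma}[\citealp{lee2018}]\label{lem:lb}
The collection of POMISs of $\cG$ is $\cI_\cG=\{\mathrm{IB}(\cG_{\overline{\bW}},Y):\bW\subseteq\bV\setminus\{Y\}\}$.
\end{lemma}

The reader may take Lemma \ref{lem:lb} as the definition of $\cI_\cG$. We abbreviate $\M_\cG(\bW)=\mathrm{MUCT}(\cG_{\overline{\bW}},Y)$. Note that the ancestors of $Y$ are here taken in $\cG_{\overline{\bW}}$.

Throughout, $\cG'$ is obtained from $\cG$ by deleting some bidirected edges, which we call \textbf{missing}. For $Z\in\An(Y)$, put $\bW_Z=\Pa(Z)\cup\Bi(Z,\cG')$. Theorem 1 of \citet{elahi2024} asserts that $\cI_\cG\ne\cI_{\cG'}$ if and only if some $Z\in\An(Y)$ satisfies one of these conditions:
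\begin{enumerate}
\item[(1)] The edge $Z\leftrightarrow Y$ is missing.
\item[(2)] The edge $Z\leftrightarrow Y$ is in neither graph, and $X\leftrightarrow Z$ is missing for some $X\in\M_{\cG'}(\bW_Z)$.
\end{enumerate}
To examine this assertion, we describe the territories without reference to $\bW$.

\begin{definition}[Region]
A set $\bR\subseteq\bV$ containing $Y$ is a \textbf{region} of $\cG$ if every node of $\bR$
\begin{enumerate}
\item[\textup{(R1)}] has a directed path to $Y$ inside $\bR$, and
\item[\textup{(R2)}] is reachable from $Y$ by steps of $\cG$ inside $\bR$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:region}
\textup{(a)} For $\bW\subseteq\bV\setminus\{Y\}$, the set $\M_\cG(\bW)$ is a region of $\cG$ disjoint from $\bW$, and it contains every such region.
\textup{(b)} We have $\cI_\cG\ne\cI_{\cG'}$ if and only if some region of $\cG$ is not a region of $\cG'$.
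\end{lemma}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=Latex,semithick]
\node (z) at (0,0) {$Z$};
\node (d) at (1.7,0) {$D$};
\node (y) at (3.4,0) {$Y$};
\draw[->] (z)--(d);
\draw[->] (d)--(y);
\draw[<->,dashed] (z) to[bend right=45] (d);
\draw[<->,dashed] (d) to[bend right=45] (y);
\draw[<->,dashed,red] (z) to[bend left=40] node[above] {\small missing} (y);
\node at (1.7,-1.1) {(a)};
\begin{scope}[xshift=6cm]
\node (z2) at (0,0) {$Z$};
\node (d2) at (1.7,0) {$D$};
\node (y2) at (3.4,0) {$Y$};
\node (x2) at (5.1,0) {$X$};
\draw[->] (z2)--(d2);
\draw[->] (d2)--(y2);
\draw[->] (x2)--(y2);
\draw[<->,dashed] (z2) to[bend right=45] (d2);
\draw[<->,dashed] (d2) to[bend right=45] (y2);
\draw[<->,dashed] (y2) to[bend right=45] (x2);
\draw[<->,dashed,red] (z2) to[bend left=28] node[above] {\small missing} (x2);
\node at (2.55,-1.1) {(b)};
\end{scope}
\end{tikzpicture}
\caption{Two graphs $\cG$ whose POMISs do not change when the marked edge is deleted.}
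\label{fig:counter}
\end{figure}

Figure \ref{fig:counter} shows that neither condition forces the POMISs to differ. In (a), the graph $\cG'$ consists of $Z\to D\to Y$ and $Z\leftrightarrow D\leftrightarrow Y$. The edge $Z\leftrightarrow Y$ is missing, so (1) holds. In (b), the graph $\cG'$ also has $X\to Y$ and $X\leftrightarrow Y$, and the only missing edge is $X\leftrightarrow Z$. Here $\bW_Z=\{D\}$ and $\M_{\cG'}(\{D\})=\{X,Y\}$, so (2) holds. In both examples, a set satisfying (R1) contains $D$ whenever it contains $Z$, and therefore satisfies (R2) already in $\cG'$. Hence $\cI_\cG=\cI_{\cG'}$. Explicitly, the POMISs in (a) are $\emptyset$, $\{Z\}$ and $\{D\}$, and those in (b) are the same three sets with and without $X$.

Example (a) also contradicts Lemma 2 of \citet{elahi2024}, according to which every confounder between $Y$ and an ancestor is needed. The argument given there intervenes on the bidirected neighbors of $Z$ and then places $Z$ in the territory of $Y$. But that intervention may cut every directed path from $Z$ to $Y$. The remedy is to make such a path part of the condition. For a set $\bQ$, let $\In(\bQ)$ consist of $\bQ$ and all nodes from which $\cG'$ has a step into $\bQ$.

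\begin{theorem}\label{thm:main}
Let $\cG'$ be obtained from a causal graph $\cG$ by deleting bidirected edges.
\begin{enumerate}
\item[\textup{(a)}] If $\cI_\cG\ne\cI_{\cG'}$, then some $Z\in\An(Y)$ satisfies \textup{(1)} or \textup{(2)}.
\item[\textup{(b)}] We have $\cI_\cG\ne\cI_{\cG'}$ if and only if there are a missing edge $X\leftrightarrow Z$ and a directed path $\bQ$ starting at $Z$ such that $Y\notin\In(\bQ)$ and $\M_{\cG'}(\In(\bQ))$ contains both $X$ and a child of the last node of $\bQ$. Here $X=Y$ and $\bQ=\{Z\}$ are allowed.
\item[\textup{(c)}] If some $Z$ satisfies \textup{(1)} or \textup{(2)} and is still an ancestor of $Y$ in $\cG'_{\overline{\bW_Z}}$, then $\cI_\cG\ne\cI_{\cG'}$.
\end{enumerate}
\end{theorem}

Part (a) is the sufficiency of partial discovery, exactly as originally stated, and part (b) is the corrected equivalence. Both come from taking a region of $\cG$ and looking at an edge that leaves the portion reachable in $\cG'$. Part (c) shows that the oversight described above is the only obstacle to the original converse. For instance, the original equivalence is true whenever no node of $\cG'$ is confounded with a descendant other than $Y$, because $\bW_Z$ then contains no descendant of $Z$.

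Conditions (1) and (2) can be checked in polynomial time, whereas part (b) involves a search over paths. Unless $\mathrm{P}=\mathrm{NP}$, no exact condition can be checked in polynomial time.

\begin{theorem}\label{thm:np}
Deciding whether $\cI_\cG\ne\cI_{\cG'}$ is NP-complete, even when only one edge is missing.
\end{theorem}

A learner needs only part (a). Suppose that the directed edges on $\bH$ are known, and let $\cG'$ initially have no bidirected edges. The \textbf{testing rule} of \citet{elahi2024} first tests every pair $\{Z,Y\}$ with $Z\in\An(Y)$ for a confounder. It then keeps testing new pairs $\{X,Z\}$ for which $Z\in\An(Y)$ is not confounded with $Y$ and $X\in\M_{\cG'}(\bW_Z)$, until none is left. Each confounder found is added to $\cG'$ at once. If the tests are correct, neither (1) nor (2) holds at the end, so $\cI_{\cG'}=\cI_\cG$. Edges outside $\bH$ play no role, since all regions lie in $\bH$.

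\section{Discovery from Finitely Many Samples}

We now supply the directed edges and the confounder tests that the rule requires. We use the following gaps, which are contained in Assumptions 2--4 of \citet{elahi2024}. The learner knows $\epsilon,\gamma,\eta\in(0,1]$ and an upper bound $d\ge1$ on the in-degrees. As in that paper, we ignore the rounding of sample sizes to integers.

\begin{assumption}\label{ass:gaps}
For every arm $do(\bW=\bw)$ and all distinct $X,Z\notin\bW$ with $X\ne Y$:
\begin{enumerate}
\item[\textup{(i)}] If $X$ is an ancestor of $Z$ in $\cG_{\overline{\bW}}$, then $|P(z\mid do(\bw,x))-P(z\mid do(\bw))|>\epsilon$ for some $x,z$.
\item[\textup{(ii)}] If $X\leftrightarrow Z$, $Z\notin\An(X)$ and $(\Pa(X)\cup\Pa(Z))\setminus\{X\}\subseteq\bW$, then $|P(z\mid do(\bw,x))-P(z\mid x,do(\bw))|>\gamma$ for some $x,z$ with $P(x\mid do(\bw))>0$.
\item[\textup{(iii)}] Each probability $P(x\mid do(\bw))$ is zero or at least $\eta$.
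\end{enumerate}
\end{assumption}

\subsection{Learning the Directed Edges}

A \textbf{query} $(X,\bW)$ samples from $do(\bW=\one)$ and from $do(\bW=\one,X=x)$ for each $x\in[K]$, where $\one$ is the all-ones assignment. It reports a node $Z\notin\bW\cup\{X\}$ if, for some $x$ and $z$, the two empirical frequencies of $Z=z$ differ by more than $\epsilon/2$. Intervening on $X$ does not affect its non-descendants. So by Assumption \ref{ass:gaps}(i), the query reports exactly the proper descendants of $X$ in $\cG_{\overline{\bW}}$ whenever all frequencies are accurate to within $\epsilon/4$.

Such queries reveal the children of a node one at a time. The procedure is in the spirit of the path queries of \citet{bello2018} and the parent search of \citet{konobeev2023}. Fix a topological order of $\bH$.

\begin{lemma}\label{lem:child}
Let $X\in\An(Y)$ and $\bW\subseteq\Ch(X)\cap\bH$. In $\cG_{\overline{\bW}}$, the node $X$ has a proper descendant in $\bH$ if and only if $\bW\ne\Ch(X)\cap\bH$. The earliest such descendant is a child of $X$ outside $\bW$.
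\end{lemma}

\subsection{Testing for Latent Confounders}\label{sec:test}

We use the do-see test on random intervention sets, introduced by \citet{kocaoglu2017} and adapted to finite samples by \citet{elahi2024}. Related covering designs appear in \citet{acharya2018}. Our one change is to draw a new set in every round and to pool the rounds that suit a given pair. Put
\[
\ell=\log\frac{7dm^2K^2}{\delta},\qquad J=\frac{144\,d^2\ell}{\gamma^2},
\]
where $\delta\in(0,1)$ is the confidence parameter. In each round, draw $\bW\subseteq\An(Y)$ by including every node independently with probability $1-\frac1{2d}$. The \textbf{see batch} has $J/\eta$ rounds of $do(\bW=\one)$. For each $X\in\An(Y)$ and $x\in[K]$, the \textbf{do batch} $(X,x)$ has $J$ rounds of $do(\bW\setminus\{X\}=\one,\,X=x)$.

Let $X$ precede $Z$ in $\bH$. A round \textbf{isolates} this pair if $X,Z\notin\bW$ and $(\Pa(X)\cup\Pa(Z))\setminus\{X\}\subseteq\bW$. Let $\hat p(z\mid x)$ be the frequency of $Z=z$ among the isolating rounds of the do batch $(X,x)$. Let $\hat q(z\mid x)$ be its frequency among the isolating rounds of the see batch in which $X=x$. The test declares $X\leftrightarrow Z$ if, for some $x$ and $z$, both frequencies are defined and they differ by more than $\gamma/2$.

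\begin{lemma}\label{lem:test}
Suppose that Assumption \ref{ass:gaps} holds and the directed edges on $\bH$ are known. With probability at least $1-4m^2K^2e^{-\ell}$, the test is correct for all pairs in $\bH$.
\end{lemma}

\section{No-regret Learning with an Unknown Graph}

Algorithm \ref{alg:main} follows the plan of \citet{elahi2024}: find the ancestors of the reward, learn enough structure to list the POMISs, and run a bandit algorithm. If the answers it receives are inconsistent with every acyclic graph, it may continue arbitrarily.

\begin{algorithm}[ht]
\small
\DontPrintSemicolon
Run the queries $(X,\emptyset)$ for all $X\ne Y$, with $\frac8{\epsilon^2}\log\frac{4nK^2}{\delta}$ shared observational samples and $\frac8{\epsilon^2}\log\frac{4n^2K^2}{\delta}$ samples from each $do(X=x)$. Read off $\bH$ and a topological order.\;
For each $X\in\An(Y)$, start from $\bW=\emptyset$ and the answer found in line 1. While the latest answer contains a node of $\bH$, record the earliest one as a child of $X$, add it to $\bW$, and run the query $(X,\bW)$ with $8\ell/\epsilon^2$ new samples per intervention.\;
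Draw the batches of Section \ref{sec:test} and apply the testing rule to obtain $\cG'$.\;
Run UCB1 on the arms whose target set belongs to $\cI_{\cG'}$.\;
\caption{Causal bandit with an unknown graph}
\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:regret}
Under Assumption \ref{ass:gaps}, there is an event $\mathcal E$ of probability at least $1-2\delta$, determined by lines 1--3, on which Algorithm \ref{alg:main} finds the true POMISs. Moreover,
\[
\mathbb E[R_T\mid\mathcal E]\le\tau_1+\tau_2+\sum_{a}\left(\frac{8\log T}{\Delta_a}+\Big(1+\frac{\pi^2}3\Big)\Delta_a\right),
\]
where the sum is over the suboptimal arms with target set in $\cI_\cG$, and
\[
\tau_1=\frac{8Kn}{\epsilon^2}\log\frac{4n^2K^2}{\delta}+\frac8{\epsilon^2}\log\frac{4nK^2}{\delta},
\qquad
\tau_2=\left(\frac{12\,dKm}{\epsilon^2}+\frac{144\,d^2Km}{\gamma^2}+\frac{144\,d^2}{\eta\gamma^2}\right)\ell .
\]
\end{theorem}

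We compare this with Theorem 4 of \citet{elahi2024}, taking $d=d_{\max}$. The term $\tau_1$ is at most the sum of the first two terms there. The third term there is $L(KAm+\max(B,C))$, where $L=16d^2\log(4/\delta+2)\ge28d^2$, and where the sample sizes satisfy $A\ge8\ell/\min(\epsilon,\gamma)^2$ and $C\ge16\ell/(\eta\gamma^2)$. That term is therefore at least $\tau_2$. The last term is the standard UCB bound. It is written there with both numerical constants equal to one, whereas we claim only the constants of \citet{auer2002}.

Theorem \ref{thm:regret} concerns the modified sampling scheme, and some modification is needed. With the printed parameters, the original scheme draws only $L$ random sets, a number that does not grow with $m$. Each node lies in all of them with probability $(1-\frac1{2d})^L$, independently of the other nodes, and no edge at such a node is found. For fixed $d$ and $\delta$, such a node exists with probability tending to one as $m$ grows.

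\section{Conclusion}

The POMISs of a causal graph correspond to its regions, and a region is lost only when deleting confounders makes part of it unreachable from the reward. This gives a short proof that partial discovery suffices for no-regret learning. It also shows that the published conditions can flag a harmless confounder, and it yields an exact condition, which is NP-complete to decide.

\appendix

\section{Supplemental Material}

\subsection{Proof of Lemma \ref{lem:region}:}

(a) The set $\M_\cG(\bW)$ satisfies (R2) by definition. It avoids $\bW$ because no step of $\cG_{\overline{\bW}}$ enters $\bW$. Each of its nodes has a directed path to $Y$ in $\cG_{\overline{\bW}}$. This path consists of steps among $Y$ and its ancestors, so it stays in $\M_\cG(\bW)$, which gives (R1). Conversely, a region disjoint from $\bW$ keeps all its edges in $\cG_{\overline{\bW}}$. By (R1) it consists of $Y$ and ancestors of $Y$ in that graph, so by (R2) it lies in $\M_\cG(\bW)$.

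(b) By (a), the sets $\M_\cG(\bW)$ are exactly the regions, since a region $\bR$ equals $\M_\cG(\bV\setminus\bR)$. So the POMISs are the sets $\partial\bR$ with $\bR$ a region. Furthermore, $\bR$ is the set of nodes with a directed path to $Y$ that avoids $\partial\bR$: its own nodes have one by (R1), and a path from outside meets $\partial\bR$ just before it enters $\bR$. Thus $\bR$ and $\partial\bR$ determine each other through the directed edges alone, and $\cG$ and $\cG'$ have the same POMISs exactly when they have the same regions. Every region of $\cG'$ is a region of $\cG$, so the claim follows. \qed

\subsection{Proof of Theorem \ref{thm:main}:}\label{app:main}

Suppose that $\cI_\cG\ne\cI_{\cG'}$. By Lemma \ref{lem:region}(b), some region $\bR$ of $\cG$ is not a region of $\cG'$. Let $\bS\subsetneq\bR$ be the set of nodes reachable from $Y$ by steps of $\cG'$ inside $\bR$. Then
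\begin{equation}\label{eq:cut}
\text{no step of $\cG'$ leads from $\bS$ to $\bR\setminus\bS$.}\tag{$*$}
\end{equation}
In particular, a directed path in $\bR$ that starts in $\bS$ stays in $\bS$, so $\bS$ is a region of $\cG'$. By (R2), some step of $\cG$ leads from a node $X\in\bS$ to a node $Z\in\bR\setminus\bS$. By \eqref{eq:cut}, this step is a missing edge $X\leftrightarrow Z$.

\medskip\noindent\textbf{Part (a):}
We have $Z\in\An(Y)$ by (R1). Since $Y\in\bS$, the edge $Z\leftrightarrow Y$ is not in $\cG'$. If it is in $\cG$, then (1) holds. Otherwise (2) holds, because $\bS$ avoids $\bW_Z$ by \eqref{eq:cut}, and so $X\in\bS\subseteq\M_{\cG'}(\bW_Z)$ by Lemma \ref{lem:region}(a).

\medskip\noindent\textbf{Part (b), forward direction:}
Follow a directed path from $Z$ to $Y$ inside $\bR$, and let $\bQ$ be the part before its first node in $\bS$. Then $\bS$ contains $Y$, $X$ and a child of the last node of $\bQ$. By \eqref{eq:cut}, $\bS$ avoids $\In(\bQ)$. Hence $Y\notin\In(\bQ)$, and $\bS\subseteq\M_{\cG'}(\In(\bQ))$ by Lemma \ref{lem:region}(a).

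\medskip\noindent\textbf{Part (b), reverse direction:}
Given $X$, $Z$ and $\bQ$ as in the statement, consider $\M_{\cG'}(\In(\bQ))\cup\bQ$. This is a region of $\cG$, because $\bQ$ is entered from the region $\M_{\cG'}(\In(\bQ))$ through $X\leftrightarrow Z$ and returns to it by a directed edge. It is not a region of $\cG'$, because $\M_{\cG'}(\In(\bQ))$ is disjoint from $\bQ$ and has no step of $\cG'$ into $\bQ$. Apply Lemma \ref{lem:region}(b).

\medskip\noindent\textbf{Part (c):}
Under either condition, a missing edge joins $Z$ to the region $\M_{\cG'}(\bW_Z)$. Add to this region a directed path from $Z$ to $Y$ in $\cG'_{\overline{\bW_Z}}$. The result is a region of $\cG$ that contains $Z$ and avoids $\bW_Z$. Under either condition $Z\leftrightarrow Y$ is absent from $\cG'$, so every step of $\cG'$ into $Z$ starts in $\bW_Z$. The result is therefore not a region of $\cG'$, and Lemma \ref{lem:region}(b) applies. \qed

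\subsection{Proof of Theorem \ref{thm:np}:}

A region of $\cG$ that is not a region of $\cG'$ can be verified in polynomial time, so the problem is in NP. For hardness we reduce from 3-SAT, with a layered construction of the kind used for paths avoiding forbidden pairs \citep{gabow1976}. Take a formula with variables $x_1,\dots,x_p$ and $r\ge1$ clauses. The nodes are $Y$, $X$, $Z$, the literal nodes $\mathbf L_i=\{x_i,\neg x_i\}$, and the clause nodes $\mathbf C_j=\{c_{j,\lambda}:\lambda\text{ is a literal of clause }j\}$. The graph $\cG'$ has
\begin{itemize}
\item all directed edges from each set to the next in the list $\{Z\},\mathbf L_1,\dots,\mathbf L_p,\{X\},\{Y\}$;
\item all bidirected edges between consecutive sets in the list $\{Y\},\mathbf C_1,\dots,\mathbf C_r,\{X\}$;
\item the edges $c_{j,\lambda}\to Y$ and $c_{j,\lambda}\to\neg\lambda$ for each clause node, and $Z\leftrightarrow\lambda$ for each literal node.
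\end{itemize}
There is no directed cycle, since clause nodes have no parents. The graph $\cG$ has the additional edge $X\leftrightarrow Z$.

\medskip\noindent\textbf{Forward direction:}
Given a satisfying assignment, let $\bR$ consist of $Y$, $X$, $Z$, the true literals, and for each $j$ one node $c_{j,\lambda}$ with $\lambda$ true. This set satisfies (R1). In $\cG$, we can step from $Y$ through the chosen clause nodes to $X$, then to $Z$, and then to the true literals. So $\bR$ is a region of $\cG$. In $\cG'$, no step inside $\bR$ leaves the set formed by $Y$, $X$ and the chosen clause nodes, because $\bR$ contains no false literal. So $\bR$ is not a region of $\cG'$.

\medskip\noindent\textbf{Reverse direction:}
Suppose that the POMISs differ, and take $\bR$ and $\bS$ as in Section \ref{app:main}. The only missing edge has one end in $\bS$ and the other in $\bR\setminus\bS$. Every directed path from $Z$ to $Y$ passes through $X$, so $Z\in\bS$ would force $X\in\bS$. Hence $X\in\bS$ and $Z\in\bR\setminus\bS$. By \eqref{eq:cut}, $\bS$ then contains no literal node.

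A directed path from $Z$ to $Y$ inside $\bR$ selects one literal from each $\mathbf L_i$. Declare these literals true. A walk from $Y$ to $X$ by steps of $\cG'$ inside $\bS$ advances by at most one set at a time along $\{Y\},\mathbf C_1,\dots,\mathbf C_r,\{X\}$. So for each $j$, the set $\bS$ contains some $c_{j,\lambda}$. Its child $\neg\lambda$ is not in $\bS$, and hence not in $\bR$ by \eqref{eq:cut}. Thus $\lambda$ is true, and every clause is satisfied. \qed

\subsection{Proof of Lemma \ref{lem:child}:}

Every child of $X$ outside $\bW$ is a descendant of $X$ in $\cG_{\overline{\bW}}$. Conversely, consider a directed path in $\cG_{\overline{\bW}}$ from $X$ to another node of $\bH$. It lies in $\bH$, because $\bH$ is closed under taking parents. Its second node is a child of $X$ outside $\bW$ and comes no later than its last node. Both claims follow. \qed

\subsection{Proof of Lemma \ref{lem:test}:}

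Fix a pair with $X$ preceding $Z$. In an isolating round, all parents of $X$, and all parents of $Z$ other than $X$, are set to $1$. So $Z=g(X,\mathbf U_Z)$, and in the see batch also $X=f(\mathbf U_X)$. Here $\mathbf U_X$ and $\mathbf U_Z$ are the exogenous inputs of the two nodes, and $f$ and $g$ do not depend on which isolating set was drawn. The frequencies $\hat p$ and $\hat q$ therefore estimate
\[
p(z\mid x)=P\big(g(x,\mathbf U_Z)=z\big),\qquad
q(z\mid x)=P\big(g(x,\mathbf U_Z)=z\mid f(\mathbf U_X)=x\big).
\]
A value $x$ with $P(f(\mathbf U_X)=x)=0$ is almost surely never used by the test, and we discard it. If the pair is not confounded, then $\mathbf U_X$ and $\mathbf U_Z$ are independent and $p=q$. If it is confounded, then $|p-q|>\gamma$ for some $x,z$ by Assumption \ref{ass:gaps}(ii). So the test is correct if all its frequencies are defined and accurate to within $\gamma/4$.

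A round isolates the pair with probability at least $(2d)^{-2}(1-\frac1{2d})^{2d}\ge\frac1{16d^2}$. Together with Assumption \ref{ass:gaps}(iii) for the see batch, this shows that the number $N$ of rounds used by any one frequency is binomial with mean $\mu\ge J/(16d^2)=9\ell/\gamma^2$. Given which rounds are used, their values of $Z$ are independent and have the distribution being estimated. By Hoeffding's inequality, the frequency is undefined or inaccurate with probability at most
\[
\mathbb E\big[2e^{-N\gamma^2/8}\big]\le2\exp\!\big(-\mu(1-e^{-\gamma^2/8})\big)\le2e^{-\mu\gamma^2/9}\le2e^{-\ell}.
\]
The first inequality follows from the binomial generating function. The second uses $1-e^{-s}\ge s/(1+s)$ and $\gamma\le1$. There are at most $m^2$ pairs, each with at most $2K^2$ frequencies, and a union bound completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:regret}:}

By Hoeffding's inequality, a frequency based on $N$ samples has error above $\epsilon/4$ with probability at most $2e^{-N\epsilon^2/8}$. Line 1 takes $\tau_1$ rounds, and it fails with probability at most
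\[
(n+1)K\cdot\frac{\delta}{2nK^2}+n^2K^2\cdot\frac{\delta}{2n^2K^2}\le\delta .
\]

As long as all answers are correct, Lemma \ref{lem:child} shows that line 2 finds the directed edges on $\bH$ with one new query per edge. There are at most $dm$ such edges, since $\bH$ has $m+1$ nodes and its first node has no parent. Each query uses new samples and at most $(K+1)mK$ frequencies. Given the past, it errs on $\bH$ with probability at most $2(K+1)mKe^{-\ell}\le3mK^2e^{-\ell}$. So the first error occurs in line 2 with probability at most $3dm^2K^2e^{-\ell}$. By Lemma \ref{lem:test}, it occurs in line 3 with probability at most $4m^2K^2e^{-\ell}$. These two bounds sum to at most $\delta$.

Let $\mathcal E$ be the event that no error occurs, so that $P(\mathcal E)\ge1-2\delta$. On $\mathcal E$, the testing rule ends with $\cI_{\cG'}=\cI_\cG$ by Theorem \ref{thm:main}(a). Lines 2 and 3 then take at most
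\[
dm(K+1)\frac{8\ell}{\epsilon^2}+KmJ+\frac J\eta\le\tau_2
\]
rounds. Each round of lines 1--3 adds at most one to the regret.

Next, some optimal arm has its target set in $\cI_\cG$. This fact is due to \citet{lee2018}, and we include the argument. Take an optimal arm $do(\bW=\bw)$ and put $\bR=\M_\cG(\bW)$. In $\cG_{\overline{\bW}}$, no step leads from $\bR$ to an ancestor of $Y$ outside $\bR$. So in that graph, the nodes of $\partial\bR$ and their ancestors lie outside $\bR$ and have no bidirected edge to $\bR$. Under $do(\bw)$, the values of $\partial\bR$ are therefore independent of the exogenous inputs of $\bR$. These values and inputs determine $Y$ through the unchanged equations of $\bR$. Hence $\mathbb E[Y\mid do(\bw)]$ is a weighted average of the rewards $\mathbb E[Y\mid do(\partial\bR=\mathbf b)]$, and one of these arms is optimal too.

Finally, Theorem 1 of \citet{auer2002} states that, for rewards in $[0,1]$, the expected regret of UCB1 against its best arm over at most $T$ rounds is at most $\sum_{a:\Delta_a>0}\big(8\log T/\Delta_a+(1+\pi^2/3)\Delta_a\big)$. Line 4 uses new samples, so this bound holds conditionally on $\mathcal E$. Adding $\tau_1+\tau_2$ gives the result. \qed

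\end{document}
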